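\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\gv}{\mathbf{g}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bols}{\widehat{\bb}_{\mathrm{OLS}}}
\newcommand{\biws}{\widehat{\bb}_{\mathrm{IWS}}}
\newcommand{\bth}{\widehat{\bb}_{\theta}}
\newcommand{\Sth}{\widehat{\Sigma}_{\theta}}
\newcommand{\Ssub}{\widetilde{\Sigma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\top}}
\newcommand{\nrm}[1]{\Vert #1\Vert}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\iws}{\texttt{IWS-LS}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
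\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Short Proofs and Counterexamples for Influence Weighted\\ Subsampling in Corrupted Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Influence weighted subsampling} fits least squares to rows drawn with probability inversely proportional to Cook's distance. The main theorem of McWilliams, Krummenacher, Lu\v{c}i\'c and Buhmann (2014) asserts that, when a fraction of the covariate vectors is corrupted, its bias is controlled by that fraction however large the corruptions are.

That theorem cannot be proved as stated, because it is false. We give two elementary counterexamples. We also give short proofs of the claimed inequality in two settings where it is true. For the idealised weights that the original argument analyses, it follows in the whole sub-Gaussian model from the normal equations and the Cauchy--Schwarz inequality. For the algorithm itself, we prove it for Gaussian data with corruptions of bounded variance, under explicit side conditions, by showing that the output stays close to ordinary least squares.
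\end{abstract}

\section{Introduction}

A large least squares problem can be made cheaper by solving it on a random subset of its rows. If some of the covariates are observed with additive noise, however, ordinary least squares (OLS) is biased, and a faithful approximation to OLS inherits the bias. The usual corrections for such errors in variables need side information, for instance the covariance of the noise \cite{CC,LW}.

McWilliams et al.\ \cite{MKLB} proposed to let the sampling step do the correction. Corrupted rows tend to have large \emph{influence}, so their algorithm \iws{} prefers rows of small influence. Their main result \cite[Theorem 2]{MKLB} is an error bound whose bias term does not involve the size of the corruptions.

Influence is computed from the OLS residuals. The algorithm therefore also prefers, among the clean rows, those which agree with the OLS fit. This creates a second bias, which the bound omits. Related effects are known. He and Portnoy \cite{HP} showed that refitting after discarding large residuals does not improve the convergence rate of the initial estimator. Zhu et al.\ \cite{ZMMY} showed that an unweighted fit to a non-uniform subsample approximates a weighted fit to the full data. Our counterexamples rest on these two ideas. We know of no earlier correction or alternative proof of the theorem.

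\paragraph{Outline and Contributions.}
After fixing the model in \S\ref{sec:model}, we describe in \S\ref{sec:alg} both \iws{} and the two-level weighting that replaces it in the original argument. The results are in \S\ref{sec:error}. Theorem~\ref{thm:two} gives the claimed inequality for two-level weights, with a proof of a few lines that uses no estimate of leverage or influence. Theorem~\ref{thm:false} shows that the inequality fails for \iws{} in every dimension $p\ge2$, at every corruption rate and magnitude. Theorem~\ref{thm:gauss} recovers it for \iws{} under additional hypotheses. Thus neither positive result is the original statement, and Theorem~\ref{thm:false} shows that the statement has to be changed. The supplement contains complete proofs, which use no result of \cite{MKLB}.

\section{Statistical model}\label{sec:model}

For $i=1,\dots,n$ we observe
\[
y_i=\x_i\tr\bb+\epsilon_i,\qquad \z_i=\x_i+u_i\w_i\in\R^p,\qquad p\ge2,
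\]
where $u_i$ is Bernoulli with mean $\pi$. Row $i$ is \emph{corrupted} if $u_i=1$ and \emph{clean} otherwise. The matrix with rows $\z_i\tr$ is $\Z$.

\begin{defn}[Sub-Gaussian vector]
A centred random vector $\vv\in\R^d$ is $s$-sub-Gaussian if $\E\exp(\mathbf t\tr\vv)\le\exp(s^2\nrm{\mathbf t}^2/2)$ for all $\mathbf t\in\R^d$.
\end{defn}

All the $\x_i,\w_i,\epsilon_i,u_i$ are independent. The first three are sub-Gaussian with parameters $\sigma_x,\sigma_w,\sigma_\epsilon$, and $\x_i,\w_i$ have covariances $\Sigma_x,\Sigma_w$. We set $\sigma_x=1$, as does the proof in \cite{MKLB}. Following \cite{CC}, that paper divides every row by $\sqrt n$. We average over rows instead, which changes no estimator or sampling probability.

\section{Influence weighted subsampling}\label{sec:alg}

\paragraph{The algorithm.}
Let $\bols$ be the least squares fit of $\y$ on $\Z$. The residual, leverage and influence (Cook's distance \cite{Cook}, up to a common factor) of row $i$ are
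\[
e_i=y_i-\z_i\tr\bols,\qquad l_i=\z_i\tr(\Z\tr\Z)^{-1}\z_i,\qquad d_i=\frac{e_i^2l_i}{(1-l_i)^2}.
\]
\iws{} draws $m=n_{subs}$ indices $I_1,\dots,I_m$ with probabilities $p_i\propto1/d_i$ and returns the least squares fit $\biws$ on these rows. The covariance of the subsample is $\Ssub=\frac1m\sum_j\z_{I_j}\z_{I_j}\tr$.

We draw with replacement, and treat other conventions in Remark~\ref{rem:variants}. If some $d_i$ is zero or undefined, we sample uniformly. The probability of this event tends to zero in Theorem~\ref{thm:false} and is zero in Theorem~\ref{thm:gauss}.

\paragraph{Two-level weights.}
The argument in \cite[\S SI.5]{MKLB} replaces $d_i$ by an upper bound that depends only on whether row $i$ is corrupted. It treats the selected rows as independent of the noise, and it lets the OLS error tend to infinity in the ratio of the two bounds. That ratio tends to\footnote{The limit is printed in \cite{MKLB} as $1/(\sigma_w+\sigma_w^2)$. What we prove for $\theta_*$ also holds for this value when $\sigma_w\ge1$.}
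\[
\theta_*=\frac{1}{1+\sigma_w+\sigma_w^2}.
\]
These steps amount to studying the following estimator with $\theta=\theta_*$. Choose a set $S$ of $m$ rows independently of the data. Put $\theta_i=1$ on clean rows and $\theta_i=\theta$ on corrupted rows, and let
\[
\bth\in\arg\min_{\mathbf b}\sum_{i\in S}\theta_i(y_i-\z_i\tr\mathbf b)^2,
\qquad
\Sth=\frac1m\sum_{i\in S}\theta_i\z_i\z_i\tr .
\]
For $\theta<1$ this is an oracle, since it uses the $u_i$. For $\theta=1$ and $m=n$ it is OLS.

\section{Estimation error}\label{sec:error}

The notation $\lesssim$ hides an absolute constant, and \emph{w.h.p.} means with probability at least $1-C/p$ for an absolute constant $C$. Norms are Euclidean or spectral. The inequality claimed in \cite[Theorem 2]{MKLB} is
\begin{equation}\label{eq:claim}
\lambda\,\nrm{\widehat{\bb}-\bb}\lesssim
\Big(\sigma_\epsilon+\frac{\pi\sigma_\epsilon}{\sigma_w+1}+\pi\nrm{\bb}\Big)\sqrt{\frac{p\log p}{m}}+\pi\sqrt p\,\nrm{\bb}
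\tag{$\star$}
\end{equation}
for $\widehat{\bb}=\biws$, whenever $n\gtrsim\sigma_w^2\,p\log p/\lmin(\Sigma_{\Theta x})$ and $0<\lambda\le\lmin(\Sigma_{\Theta x})$. Here $\Sigma_{\Theta x}$ is the covariance of the subsampled data.\footnote{We normalise it so that uniform sampling of clean data gives $\Sigma_x$, in agreement with the step of the original proof that rescales clean rows to weight one. Without that rescaling, the matrix $\Theta$ of \cite[\S SI.5]{MKLB} would give $\Sigma_x/n^2$, and for $\sigma_w>0$ the hypothesis on $n$ would fail for all large $n$.} It can be read as empirical or expected, and as referring to the $\x_i$ or to the $\z_i$. The counterexamples cover all four readings.

We write $\pi_m=\pi+(\log p)/m$ if $\pi>0$, and $\pi_m=0$ if $\pi=0$.

\paragraph{Corrupted observation model.}
We begin with the two-level estimator.

\begin{thm}[Two-level weights]\label{thm:two}
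Let $0<\theta\le1$, $\kappa^2=1+\theta\sigma_w^2$ and $\lambda=\lmin(\Sth)$. Then
\[
\E\big[\lambda\nrm{\bth-\bb}\big]\le\kappa\sigma_\epsilon\sqrt{\frac pm}+\kappa^2\pi\sqrt p\,\nrm{\bb},
\]
and w.h.p.
\[
\lambda\nrm{\bth-\bb}\lesssim\kappa\sigma_\epsilon\sqrt{\frac pm}+\kappa^2\pi_m\sqrt p\,\nrm{\bb}.
\]
\end{thm}

\begin{rem}[Recovering the claimed inequality]
For $\theta=\theta_*$ we have $\kappa^2\le2$ whatever $\sigma_w$ is. So \eqref{eq:claim} holds for $\bth$, even without its logarithm and its two middle terms. It holds in expectation for all values of the parameters, and w.h.p.\ if $\pi=0$ or $\pi m\ge\log p$.
\end{rem}

\begin{rem}[Expected covariance]
Let $\theta=\theta_*$ and suppose instead that $0<\lambda\le\lmin(\E[\theta_i\x_i\x_i\tr])$. Since $\E\Sth\succeq\E[\theta_i\x_i\x_i\tr]$, Lemma~\ref{lem:cov} gives $\lmin(\Sth)\ge\lambda/2$ w.h.p.\ once $m\gtrsim p/\lambda^2$. The high probability bound then holds with this $\lambda$ too. Some condition on $m$ is needed, as $\Sth$ is singular for $m<p$.
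\end{rem}

The conclusion does not carry over to the algorithm.

\begin{thm}[Counterexamples for \iws{}]\label{thm:false}
Fix $p\ge2$ and $\sigma_x=\sigma_\epsilon=1$. In each case below there is a model with finitely supported rows such that, as $n,m\to\infty$, $\biws$ converges in probability to a constant $\bb_\infty$, and $\Sigma_{\Theta x}$ converges in probability to a positive definite matrix under each of its four readings.
\begin{enumerate}
\item[(a)] For any $\pi\in[0,1]$ and $\sigma_w\ge0$, one can have $\bb=0$ and $\bb_\infty\ne0$.
\item[(b)] For any sufficiently large $\sigma_w$ and $\pi=\sigma_w^{-2}$, one can have $\nrm{\bb}=1$, $\nrm{\bb_\infty-\bb}>3/4$ and $\lim\Sigma_{\Theta x}\succ\I/2$, while $\nrm{\bols-\bb}\to1/2$.
\end{enumerate}
\end{thm}

\begin{rem}[Failure of the claimed inequality]
In both cases the hypothesis on $n$ is eventually met, and $\lambda$ can be held fixed. In (a) the right side of \eqref{eq:claim} tends to zero and the left side does not. So \eqref{eq:claim} fails with probability tending to one, even if its constant may depend on everything except $n$ and $m$. Taking $\pi=0$ also refutes the consistency theorem of \cite[\S SI.4]{MKLB}.

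In (b) the right side tends to $\sqrt p/\sigma_w^2$, while the left side with $\lambda=1/2$ has a limit above $3/8$. So even with symmetric distributions, which (b) uses, a bias term linear in $\pi$ must retain a factor of order $\sigma_w^2$.
\end{rem}

\paragraph{Gaussian data.}
In the \emph{Gaussian model}, $\x_i\sim N(0,\Sigma_x)$ with $0\prec\Sigma_x\preceq\I$, $\w_i\sim N(0,\Sigma_w)$ with $\Sigma_w\preceq\sigma_w^2\I$, and $\epsilon_i\sim N(0,\sigma_\epsilon^2)$ with $\sigma_\epsilon>0$.

\begin{thm}[Influence sampling in the Gaussian model]\label{thm:gauss}
Assume the Gaussian model and $80p\le n\le\exp(p)$. Let $\lambda$ be the smaller of $\lmin(\Ssub)$ and $\lmin(\Z\tr\Z/n)$. Then w.h.p.
\begin{align}
\lambda\nrm{\biws-\bols}&\lesssim(1+\sigma_w^2)\big(\sigma_\epsilon+\sqrt{\pi_n}\,\nrm{\bb}\big)\sqrt{\frac{p\log p}{n}},\label{eq:close}\\
\lambda\nrm{\biws-\bb}&\lesssim(1+\sigma_w^2)\Big(\sigma_\epsilon\sqrt{\frac{p\log p}{n}}+\pi_n\sqrt p\,\nrm{\bb}\Big).\label{eq:gauss}
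\end{align}
\end{thm}

\begin{rem}[Scope]
Suppose that $\sigma_w\lesssim1$, $m\le n$, and either $\pi=0$ or $\pi n\ge\log p$. Then \eqref{eq:gauss} implies \eqref{eq:claim} for \iws{} with this $\lambda$. The parameters of the simulations in \cite[\S7]{MKLB} are in this range. By \eqref{eq:close}, however, the reason is that \iws{} nearly reproduces OLS, including its bias. The theorem concerns exact influence and sampling with replacement. We make no claim about the approximate algorithms of \cite{MKLB} or their empirical performance.
\end{rem}

\paragraph{Comparison with the original argument.}
The proof in \cite{MKLB} passes through leave-one-out formulae, separate influence bounds for clean and corrupted rows, concentration bounds for four matrix products, and a limit in the OLS error. For Theorem~\ref{thm:two} we keep only its standard starting point, the reduction to the normal equations \cite[Theorem 6]{CC}. The bias term in \eqref{eq:claim} is large enough to absorb the effect of all the corruptions with no cancellation between them, so the rest is unnecessary.

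The step that cannot be repaired is the treatment of the selected covariates and the selected noise as independent. In example (b), the mean of $\epsilon_i\x_i$ over the selected \emph{clean} rows tends to $-\frac45\bb$.

\section{Conclusions}

The bound \eqref{eq:claim} has a very short proof when corrupted rows are downweighted independently of the noise. Inverse influence does not have this independence. It can remove almost every corrupted row and still give a larger error than OLS. For Gaussian data and sampling with replacement, it gives an estimate close to OLS, and the bound holds with the factor $1+\sigma_w^2$ restored.

\newpage
\begin{center}{\Large\bf Supplementary Information}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{SI.\arabic{section}}

The proof of Theorem~\ref{thm:two} needs only the elementary Lemma~\ref{lem:norm} and can be read first. The lemmas of \S\ref{sec:infl} serve the other two theorems.

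\section{Leverage and Influence}\label{sec:infl}

\subsection{Results for finitely supported data}

\begin{lem}[Limit of the subsample]\label{lem:limit}
Let the rows $(\x_i,\w_i,u_i,\epsilon_i)$ have a common, finitely supported law $P$, with $\Gamma=\E[\z\z\tr]\succ0$. Put
\[
\bb^*=\Gamma^{-1}\E[\z y],\qquad D=(y-\z\tr\bb^*)^2\,\z\tr\Gamma^{-1}\z .
\]
Assume $D>0$ on the support of $P$, and let $Q$ be the probability law proportional to $P/D$. Then, in probability as $n,m\to\infty$, the average of any fixed function $f$ over the subsample tends to $\E_Qf$, and
\[
\bols\to\bb^*,\qquad\biws\to\bb_\infty:=\E_Q[\z\z\tr]^{-1}\E_Q[\z y].
\]
The expectation of the subsample average of $f$ also tends to $\E_Qf$.
\end{lem}

\paragraph{Proof of Lemma~\ref{lem:limit}.}
By the law of large numbers, $\Z\tr\Z/n\to\Gamma$ and $\bols\to\bb^*$ almost surely. Let $D_i$ be the value of $D$ at row $i$. As the support is finite, $\max_il_i\to0$ and $\max_i|nd_i-D_i|\to0$. Hence the total sampling probability of the rows equal to a given support point $\omega$ tends to $Q(\omega)$.

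Given the data, the frequency of $\omega$ in the subsample has this total probability as its mean, and has variance at most $1/m$. So it tends to $Q(\omega)$ in probability. This proves the claim for averages, and bounded convergence gives it for their expectations. Finally, $\E_Q[\z\z\tr]\succ0$ because $P$ and $Q$ have the same support, so $\biws\to\bb_\infty$. \qed

\subsection{Results on the harmonic mean of influence}

The expected influence of a sampled row, given the data, is the harmonic mean
\[
h=\sum_ip_id_i=\frac{n}{\sum_id_i^{-1}}.
\]

\begin{lem}[Distance to OLS]\label{lem:dist}
Fix any data with $0<d_i<\infty$ for all $i$. With probability at least $1-1/m$ over the sampling,
\[
\lmin(\Ssub)\,\nrm{\biws-\bols}\le2\nrm{\Z}\sqrt h .
\]
\end{lem}

\begin{lem}[Gaussian data]\label{lem:harm}
In the Gaussian model with $80p\le n\le\exp(p)$, almost surely $0<d_i<\infty$ for all $i$, and w.h.p.\ $h\lesssim\nrm{\ev}^2\,p\log p/n^3$.
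\end{lem}

\paragraph{Proof of Lemma~\ref{lem:dist}.}
The normal equations give
\[
\Ssub(\biws-\bols)=\frac1m\sum_j\z_{I_j}e_{I_j}.
\]
Since $\nrm{\z_i}^2\le\nrm{\Z}^2l_i$, we have $\nrm{\z_ie_i}\le\nrm{\Z}\sqrt{d_i}$. The average $\frac1m\sum_j\sqrt{d_{I_j}}$ has mean at most $\sqrt h$ and variance at most $h/m$. Chebyshev's inequality finishes the proof. \qed

\paragraph{Proof of Lemma~\ref{lem:harm}.}
Condition on the $u_i$. Almost surely any $p$ rows of $\Z$ are linearly independent, so $0<l_i<1$. Given also all the $\x_j$ and $\w_j$, the residual $e_i$ is Gaussian with variance $\sigma_\epsilon^2(1-l_i)>0$. This proves the first assertion.

Let $T$ be the larger of the set of clean rows and the set of corrupted rows, so that $N=|T|\ge n/2$. Let $\gv\sim N(0,\I_N)$. Markov's inequality gives
\[
\Prob\big(\nrm{\gv}^2\le N/2\big)\le\exp(N/4)\,\E\exp(-\nrm{\gv}^2/2)=\exp(N/4)\,2^{-N/2}\le\exp(-N/16).
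\]
The rows of the block $(\Z_T,\y_T)$ are i.i.d.\ centred Gaussian. Multiplying this block on the left by a fixed orthogonal matrix $O$ therefore preserves the law of the data.

\emph{Residuals.} This multiplication leaves $\Z\tr\Z$, $\Z\tr\y$ and hence $\bols$ unchanged, and sends $\ev_T$ to $O\ev_T$. Thus $\ev_T/\nrm{\ev_T}$ is uniform on the sphere, and $\nrm{\ev_T}^2\sum_{i\in T}e_i^{-2}$ has the law of $\nrm{\gv}^2\sum_ig_i^{-2}$. By Lemma~\ref{lem:levy} and $\Prob(g_1^2>2\log p)\le2/p$, w.h.p.
\[
\sum_{i\in T}e_i^{-2}\ge\frac{N^3}{4\nrm{\ev}^2\log p}.
\]

\emph{Leverage.} For $i\in T$ we have $l_i\le\z_i\tr(\Z_T\tr\Z_T)^{-1}\z_i$. The right side is the squared length of the projection of a coordinate vector on the column space of $\Z_T$. That space is uniformly distributed, so the right side has the law of $(g_1^2+\dots+g_p^2)/\nrm{\gv}^2$. Apply Lemma~\ref{lem:norm} to the numerator with $t=2p$ and take a union bound. We get $l_i\le20p/N\le1/2$ for all $i\in T$, except with probability $N(\exp(-2p)+\exp(-N/16))\lesssim1/p$.

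Together these give, w.h.p.,
\[
\frac nh\ge\frac{N}{80p}\sum_{i\in T}e_i^{-2}\gtrsim\frac{n^4}{\nrm{\ev}^2\,p\log p},
\]
which is the second assertion. \qed

\section{Proof of main theorems}

\paragraph{Proof of Theorem~\ref{thm:two}.}
Assume $m\ge p$, since otherwise $\lambda=0$. Condition on $S$ and the $u_i$. Let $K$ be the set of corrupted rows in $S$, and let $k=|K|$. Put
\[
\av_i=\sqrt{\theta_i}\,\z_i,\qquad \xi_i=\sqrt\theta\,\w_i\tr\bb,\qquad \vv=\sum_{i\in S}\sqrt{\theta_i}\,\epsilon_i\av_i .
\]
Since $y_i-\z_i\tr\bb=\epsilon_i-u_i\w_i\tr\bb$, the normal equations read $m\Sth(\bth-\bb)=\vv-\sum_{i\in K}\xi_i\av_i$. Write $\av=(\av_i)_{i\in K}\in\R^{kp}$ and $\xi=(\xi_i)_{i\in K}\in\R^k$. By Cauchy--Schwarz,
\begin{equation}\label{eq:key}
m\lambda\nrm{\bth-\bb}\le\nrm{\vv}+\nrm{\av}\,\nrm{\xi}.
\end{equation}
The $\av_i$ are independent and $\kappa$-sub-Gaussian. Hence $\av$ is $\kappa$-sub-Gaussian and, given $\epsilon$, $\vv$ is $\kappa\nrm{\epsilon_S}$-sub-Gaussian. Likewise $\xi$ is $\kappa\nrm{\bb}$-sub-Gaussian. So
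\[
\E\nrm{\vv}^2\le\kappa^2\sigma_\epsilon^2mp,\qquad
\E\nrm{\av}^2\le\kappa^2kp,\qquad
\E\nrm{\xi}^2\le\kappa^2k\nrm{\bb}^2 .
\]
The right side of \eqref{eq:key} therefore has conditional mean at most $\kappa\sigma_\epsilon\sqrt{mp}+\kappa^2k\sqrt p\,\nrm{\bb}$. As $\E k=\pi m$, the first bound follows.

For the second, apply Lemma~\ref{lem:norm} with $t=\log p$ to $\epsilon_S,\vv,\av$ and $\xi$. Except with probability $4/p$,
\begin{equation}\label{eq:tails}
\begin{aligned}
\nrm{\epsilon_S}^2&\lesssim\sigma_\epsilon^2m,&\qquad\nrm{\vv}^2&\lesssim\kappa^2\sigma_\epsilon^2mp,\\
\nrm{\av}^2&\lesssim\kappa^2kp,&\nrm{\xi}^2&\lesssim\kappa^2(k+\log p)\nrm{\bb}^2 .
\end{aligned}
\end{equation}
If $\pi=0$, then $K$ is empty. Otherwise $\E\exp(k)\le\exp(2\pi m)$ gives $k+\log p\le2\pi_mm$, except with probability $1/p$. Substituting in \eqref{eq:key} finishes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:false}.}
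We apply Lemma~\ref{lem:limit}. In this proof we drop the row index, and subscripts denote coordinates. A centred variable with values in $[-1,1]$ is $1$-sub-Gaussian by Hoeffding's lemma, so both examples belong to the model. In both, $\E[\x\x\tr]$ and $\Gamma$ are positive definite. Hence so are $\E_Q[\x\x\tr]$ and $\E_Q[\z\z\tr]$, which are the limits of $\Sigma_{\Theta x}$ under its various readings.

\emph{(a)} Let $\bb=0$, so that $y=\epsilon$. Let each of $x_1$ and $\epsilon$ equal $1$ with probability $1/3$ and $-1/2$ with probability $2/3$. Set $w_1=0$. For $j\ge2$ let $x_j=\pm1$ and $w_j=\pm\sigma_w$ with fair signs. All these variables are independent. Then $\bb^*=0$, the matrix $\Gamma$ is diagonal with $\Gamma_{11}=1/2$, and
\[
D=\epsilon^2(2x_1^2+R)>0,
\]
where $R=\sum_{j\ge2}z_j^2/\Gamma_{jj}\ge0$ is independent of $(x_1,\epsilon)$. Therefore
\[
\E\Big[\frac{z_1y}{D}\Big]=\E\Big[\frac1\epsilon\Big]\,\E\Big[\frac{x_1}{2x_1^2+R}\Big]
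=(-1)\cdot\frac13\,\E\Big[\frac1{2+R}-\frac1{1/2+R}\Big]>0 .
\]
So $\E_Q[\z y]\ne0$, and $\bb_\infty\ne0$.

\emph{(b)} Let $\sigma_w\ge6$, $\pi=\sigma_w^{-2}$ and $\bb=(1,0,\dots,0)\tr$. Let $\epsilon$ and the coordinates of $\x$ and $\w/\sigma_w$ be independent fair signs. Then $\Gamma=2\I$ and $\bb^*=\bb/2$, which gives the assertion about OLS. Moreover
\[
D=\tfrac12\big(\tfrac12x_1+\epsilon-\tfrac12uw_1\big)^2\nrm{\z}^2 .
\]
On a clean row, $D=p/8$ if $\epsilon=-x_1$, and $D=9p/8$ if $\epsilon=x_1$. Under $Q$ conditioned on $u=0$, the vector $\x$ is thus still uniform and, independently of it, $\epsilon=x_1$ with probability $1/10$. In that case $y=2x_1$, and otherwise $y=0$. Hence
\[
\E_Q[\z\z\tr\mid u=0]=\I,\qquad\E_Q[\z y\mid u=0]=\bb/5 .
\]
On a corrupted row, $|\frac12x_1+\epsilon-\frac12w_1|\ge\sigma_w/4$ and $p\sigma_w^2/4\le\nrm{\z}^2\le4p\sigma_w^2$. So $D\ge p\sigma_w^4/128$ there, and $Q(u=1)\lesssim\pi\sigma_w^{-4}=\sigma_w^{-6}$. The corrupted rows thus contribute $O(p\sigma_w^{-4})$ to each of $\E_Q[\x\x\tr]$, $\E_Q[\z\z\tr]$ and $\E_Q[\z y]$. As $\sigma_w\to\infty$, both matrices tend to $\I$ and $\bb_\infty\to\bb/5$. Since $4/5>3/4$, the claim follows. \qed

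\begin{rem}[Other sampling conventions]\label{rem:variants}
Both examples also apply to sequential sampling without replacement when $m=o(n)$. That scheme is obtained from ours by discarding repeats and drawing further rows. Since $\max_ip_i=O(1/n)$, the first $m$ draws contain $O(m^2/n)=o(m)$ repeats on average, so the limits are unchanged.

The matrix $\Theta$ in \cite[\S SI.5]{MKLB} also gives the selected rows weights proportional to $p_i$. Normalise these weights to have average one. With uniform selection, the proof of Lemma~\ref{lem:limit} gives the same $Q$. With selection according to $p_i$, it gives $Q\propto P/D^2$. Then (a) holds because $\E[\epsilon^{-3}]=-5$ and $\E[x_1/(2x_1^2+R)^2]<0$, and (b) holds with $\bb/41$ in place of $\bb/5$.
\end{rem}

\paragraph{Proof of Theorem~\ref{thm:gauss}.}
Again assume $m\ge p$. Lemmas~\ref{lem:dist} and~\ref{lem:harm} give, w.h.p.,
\[
\lambda\nrm{\biws-\bols}\lesssim\frac{\nrm{\Z}\,\nrm{\ev}}{n}\sqrt{\frac{p\log p}{n}} .
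\]
Put $\kappa^2=1+\sigma_w^2$. The $\z_i$ are $\kappa$-sub-Gaussian, so $\nrm{\Z}\lesssim\kappa\sqrt n$ w.h.p.\ by Lemma~\ref{lem:cov}. Now use \eqref{eq:tails} and the bound on $k$ that follows it, with $\theta=1$ and $S=\{1,\dots,n\}$. Since OLS minimises the residual, w.h.p.
\[
\nrm{\ev}\le\nrm{\y-\Z\bb}\le\nrm{\epsilon}+\nrm{\xi}\lesssim\sqrt n\,\big(\sigma_\epsilon+\kappa\sqrt{\pi_n}\,\nrm{\bb}\big).
\]
This proves \eqref{eq:close}. For \eqref{eq:gauss}, add the bound on $\lambda\nrm{\bols-\bb}$ that Theorem~\ref{thm:two} gives for the same $\theta$ and $S$, and use $\sqrt{\pi_n(\log p)/n}\le\pi_n$. \qed

\section{Supporting concentration inequalities}

The following facts are standard. The proof of the first uses the Gaussian averaging device found in \cite{HKZ}. The other two are quoted.

\begin{lem}[Norm of a sub-Gaussian vector]\label{lem:norm}
If $\vv\in\R^d$ is $s$-sub-Gaussian, then $\E[\vv\vv\tr]\preceq s^2\I$ and $\Prob\big(\nrm{\vv}^2>s^2(2d+4t)\big)\le\exp(-t)$ for $t\ge0$.
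\end{lem}
\begin{proof}
The first claim follows by expanding the definition to second order at $\mathbf t=0$. For the second we may take $s=1$. With an independent $\gv\sim N(0,\I_d)$,
\[
\E\exp(\nrm{\vv}^2/4)=\E\exp(\gv\tr\vv/\sqrt2)\le\E\exp(\nrm{\gv}^2/4)=2^{d/2}\le\exp(d/2).
\]
Now apply Markov's inequality.
\end{proof}

\begin{lem}[Sample covariance; Theorem 5.39 and Remark 5.40 of \cite{V}]\label{lem:cov}
Let $\av_1,\dots,\av_N\in\R^p$ be independent and $s$-sub-Gaussian with common covariance $\Sigma$, and let $N\ge p$. With probability at least $1-2\exp(-cp)$, where $c>0$ is an absolute constant,
\[
\Big\Vert\frac1N\sum_i\av_i\av_i\tr-\Sigma\Big\Vert\lesssim s^2\sqrt{p/N}.
\]
\end{lem}

\begin{lem}[L\'evy's stable law; see \cite{Feller}]\label{lem:levy}
If $g_1,\dots,g_N$ are independent standard normal variables, then $\E\exp(-t/g_1^2)=\exp(-\sqrt{2t})$ for $t\ge0$. Consequently $\sum_{i=1}^Ng_i^{-2}$ has the same law as $N^2/g_1^2$.
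\end{lem}

\end{document}
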